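\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{theorem,cite,enumerate}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\cmin}{c_{\min}}

{\theorembodyfont{\slshape}\newtheorem{theorem}{Theorem}[section]}
{\theorembodyfont{\slshape}\newtheorem{lemma}[theorem]{Lemma}}
{\theorembodyfont{\upshape}\newtheorem{problem}[theorem]{Problem}}
{\theorembodyfont{\upshape}\newtheorem{assumption}[theorem]{Assumption}}
{\theorembodyfont{\upshape}\newtheorem{remark}[theorem]{Remark}}

\title{\LARGE \bf Second-Order and Global Convergence of a Hessian-Free Algorithm for Quadratic Optimization with Nonlinear Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm of Nguyen, Lazar and Butler minimizes a positive definite quadratic cost under nonlinear equality constraints without second derivatives. Its original convergence theorem asserts only that, for some interpolation coefficient, iterates started near a Karush-Kuhn-Tucker (KKT) point converge to a KKT point. This paper corrects and strengthens that theorem. The assertion is true when the feasible set is a curve or the constraints are analytic, and can fail otherwise. For analytic constraints and an explicit range of coefficients, almost every point of an explicit nonlocal region leads to a second-order point. For one quadratic constraint, possibly indefinite, clipping the multiplier at zero gives convergence to a global minimizer from an entire half-space. If that constraint has no linear term, the coefficients in $[1/2,1)$ that give global convergence are determined exactly. The last result applies, with no clipping, to ellipse fitting and to state reference generation for electrical machines.
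\end{abstract}

\section{INTRODUCTION}
Many tasks in computer vision and mechatronics reduce to finding the solution of smallest norm of an underdetermined nonlinear system~\cite{Fitzgibbon,NLB}. Nguyen, Lazar and Butler~\cite{NLB} proposed a cheap iteration for this purpose, which interpolates with a coefficient $\alpha\in(0,1)$ between a generalized Newton step and a minimum-norm step. Their main theorem states local convergence to a KKT point for some $\alpha$. They left open how to guarantee convergence to a global minimum.

The iteration is a first-order sequential quadratic programming (SQP) method. Bai and Mei~\cite{BaiMei} proved that it converges linearly near a nondegenerate minimizer, and obtained an $O(k^{-1/4})$ stationarity bound with a step size that depends on the horizon $k$. They also asked whether convergence to the optimum, which they observed for the eigenvalue problem on the sphere, holds more generally. Related methods have $O(k^{-1/2})$ stationarity bounds~\cite{Schechtman}, globally convergent line searches~\cite{GoyensFeppon}, and convergent iterates on tame problems~\cite{BoltePauwels}. These nonlocal guarantees concern first-order points. The general saddle avoidance theorems~\cite{Lee,MusatBoumal} need the derivative of the iteration map to be invertible almost everywhere. Here it can be singular everywhere.

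Global optimality is known in more special settings. Projected gradient methods solve quadratic problems over a ball when suitably initialized~\cite{BeckVaisbourd,CarmonDuchi}. For an indefinite quadratic constraint, the first-order methods of~\cite{JiangLi,WangLuKK} work on convex reformulations built from spectral information. For a constraint $x^TCx=1$ and the single value $\alpha=1/2$, the iteration, written in the variable $Cx$, is the gradient method of Jedra and Shah~\cite{JedraShah}. They proved its global convergence for positive semidefinite $C$, and noted that the proof extends when the largest eigenvalue dominates in modulus. For other values of $\alpha$ the two methods differ.

This paper improves the theorem of~\cite{NLB} in three ways, always with a constant coefficient and no line search. First, for general constraints, we determine in which dimensions the theorem is valid, and we strengthen it to convergence to second-order points from almost all of an explicit region (Theorems~\ref{thm:counter} and~\ref{thm:general}). Second, for an arbitrary quadratic constraint, we prove that the iteration with a clipped multiplier converges to a global minimizer from an entire half-space (Theorem~\ref{thm:quadric}). Third, for a constraint $x^TCx=r$ and every $\alpha\in[1/2,1)$, we show that the threshold for global convergence equals the threshold for linear stability (Theorem~\ref{thm:central}).

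Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:examples} applies them to the two examples of~\cite{NLB}, and Section~\ref{sec:conclusions} concludes.

\section{NOTATION}\label{sec:notation}
The symbol $\|\cdot\|$ stands for the 2-norm of a vector or matrix, $I$ for the identity matrix and $x_{[i]}$ for the $i$th entry of $x$. The Jacobian of $F:\Rset^n\to\Rset^m$ is $J(x)$. Where $J$ has rank $m$, let
\[
T=J^T(JJ^T)^{-1},\qquad N=TJ,\qquad Z=I-N .
\]
Thus $Z$ is the orthogonal projector onto $\ker J$. A subscript $k$ indicates evaluation at the iterate $x_k$. Throughout, $\alpha\in(0,1)$ and $\eta=1-\alpha$.

\section{PROBLEM FORMULATION}\label{sec:problem}
After an affine change of variables~\cite{NLB}, minimizing a positive definite quadratic cost under equality constraints takes the following form.
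\begin{problem}\label{prb:main}
\[
\min_x\ x^Tx\quad\text{subject to}\quad F(x)=0 .
\]
\end{problem}
Here $F:\Rset^n\to\Rset^m$, with $m<n$, has a locally Lipschitz Jacobian. A feasible $x$ is a \emph{KKT point} if $x=J(x)^T\mu$ for some $\mu\in\Rset^m$. Given such a point, let $H=\sum_i\mu_{[i]}\nabla^2F_{[i]}(x)$. We call $x$ a \emph{second-order point} if $I-H$ is positive semidefinite on $\ker J(x)$, and a \emph{strict saddle} otherwise.

The algorithm of~\cite{NLB} is $x_{k+1}=\Phi(x_k)$, where
\begin{equation}\label{eq:iter}
\Phi(x)=\alpha x+\eta N(x)x-T(x)F(x).
\end{equation}
Its step $d=\Phi(x)-x$ satisfies
\begin{equation}\label{eq:step}
d=-\eta Zx-TF,\qquad Jd+F=0 .
\end{equation}

\section{CONVERGENCE OF THE ALGORITHM}\label{sec:main}
We begin by revisiting the existing local theorem. We then treat general constraints, and finally one quadratic constraint.

\subsection{The existing local theorem}
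The main theorem of~\cite{NLB} considers an open convex invariant set that contains a KKT point $x^*$. On this set $T$ is assumed bounded, and $F$, $J$, $N$ and $N(x)x$ are assumed Lipschitz. The conclusion is that, for some $\alpha$, the iterates converge to a KKT point from every $x_0$ near $x^*$.

The proof uses a bound $\|Z_kd_k\|\le M\|d_k\|$ with $M<1$ independent of $k$, but justifies it only for each $k$ separately. The following adaptation of the ``Mexican hat'' function (see~\cite{AMA}) shows that a further hypothesis is needed.

\begin{theorem}\label{thm:counter}
Let $n-m\ge2$. There are a $C^\infty$ map $F$ that satisfies the above hypotheses on $\Rset^n$ and a global minimizer $x^*$ with the following property. For every $\alpha\in(0,1)$, every neighborhood of $x^*$ contains a feasible $x_0$ whose iterates do not converge.
\end{theorem}

\begin{proof}
It suffices to take $n=3$ and $m=1$. Further variables are either absent from $F$ or constrained to be zero, and they are started at zero.

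Let $(\varrho,\theta)$ be polar coordinates of $\xi=(x_{[1]},x_{[2]})$. Fix a small $\delta>0$ and a smooth positive $2\pi$-periodic function $h$ with $h(\phi)=\exp(\phi^2)$ on $[0,1]$. Put
\[
s=\varrho-\delta/2,\qquad \omega=\exp(-1/s),\qquad \phi=\theta+1/s .
\]
Define a smooth function by $f(\xi)=\omega h(\phi)$ for $s>0$ and $f(\xi)=0$ for $s\le0$. Let $\hat x=(0,0,1)^T$, and let $\chi:\Rset^3\to[0,1]$ be smooth, compactly supported and equal to one on the unit ball. Set
\[
F(x)=x_{[3]}-1+\chi\big(\tfrac{x-\hat x}{\delta}\big)\big(\tfrac12\|x-\hat x\|^2-f(\xi)\big).
\]
For small $\delta$ we have $\|J-\hat x^T\|\le1/2$, and $J$ is constant outside a compact set. Hence the hypotheses hold on $\Rset^3$.

Since $F\le(\|x\|^2-1)/2$, feasible points have norm at least one. Near the circle $\Gamma=\{\|x\|=1,\ s=0,\ x_{[3]}>0\}$ we have $F=(\|x\|^2-1)/2-f$. So $\Gamma$ consists of global minimizers. Let $x^*$ be its point with $\theta=0$.

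Fix $\alpha$, and consider a point with small $s>0$ and
\begin{equation}\label{eq:trap}
\tfrac14\le\phi\le\tfrac34,\qquad |F|\le\omega^{3/2}.
\end{equation}
Such a point is close to $\Gamma$. The estimates below are uniform as $s\to0$. There $J^T=x-(\nabla f,0)$, so $Zx=Z(\nabla f,0)$. Moreover $\nabla f=O(\omega s^{-2})$ and $\|x\|^2=1+O(\omega)$, so $Z=I-xx^T+O(\omega s^{-2})$. By~\eqref{eq:step}, $d=O(\omega s^{-2})$, and the increment of $\xi$ is
\[
\Delta\xi=-\eta(I-\xi\xi^T)\nabla f+O(\omega^{3/2}).
\]
Substituting $f_\varrho=\omega s^{-2}(1-2\phi)h$ and $f_\theta=2\omega\phi h$ gives
\begin{align*}
\Delta s&=-\eta\omega s^{-2}(1-\varrho^2)(1-2\phi)h+O(\omega^{3/2}),\\
\Delta\theta&=-\eta\omega\big(2\varrho^{-2}\phi h+o(1)\big),\\
\Delta\phi&=\eta\omega s^{-4}\big((1-\varrho^2)(1-2\phi)h+o(1)\big).
\end{align*}
Thus $\Delta\theta\le-c\,\omega$ for a constant $c>0$. The increment $\Delta\phi$ is $o(1)$, positive for $\phi\le1/3$ and negative for $\phi\ge2/3$. The new value of $F$ is $O(\|d\|^2)=O(\omega^2s^{-4})$, and $\omega$ changes by a factor $1+o(1)$. Therefore~\eqref{eq:trap} holds at the next iterate.

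For a large integer $j$, start at the feasible point with $\theta_0=-2\pi j$ and $1/s_0=2\pi j+1/2$. These points tend to $x^*$ as $j\to\infty$. By induction, \eqref{eq:trap} always holds, $\theta_k$ decreases, and $1/s_k=\phi_k-\theta_k\ge2\pi j$. If $\theta_k$ were bounded, $\omega_k$ would be bounded away from zero, which contradicts $\Delta\theta\le-c\,\omega$. Hence $\theta_k\to-\infty$ with vanishing increments, and $s_k\to0$. The iterates accumulate at every point of $\Gamma$.
\end{proof}

\subsection{General constraints}
Let $\cD$ be the closure of an open convex set. Given $\gamma,\tau,\rho>0$ and $\sigma\in(0,1)$, put $K=\gamma\tau$ and
\begin{gather*}
p(x)=\|Z(x)x\|,\qquad e(x)=\tau\|F(x)\|,\\
W(x)=\|x\|+2e(x),\\
\Omega=\{x\in\cD:\ W(x)\le\rho,\ Ke(x)\le\sigma\}.
\end{gather*}
The set $\Omega$ is compact, and it contains all feasible points of $\cD$ with norm at most $\rho$.

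\begin{assumption}\label{ass}
The Jacobian is $\gamma$-Lipschitz on $\cD$. On $\Omega$, the matrix $T$ is defined and $\|T\|\le\tau$. Furthermore, $\Phi(\Omega)\subseteq\cD$ and
\begin{equation}\label{eq:range}
(1-\alpha)(1+K\rho)\le\sigma .
\end{equation}
\end{assumption}

Under the hypotheses of~\cite{NLB}, all of this except the choice~\eqref{eq:range} holds on the closure of the invariant set, and $\Omega$ is a neighborhood of $x^*$ for every $\rho>\|x^*\|$. Invariance need not be assumed if $\cD$ contains the ball $\|x\|\le\rho$, by~\eqref{eq:norm} below.

\begin{lemma}\label{lem:descent}
Under Assumption~\ref{ass}, $\Phi(\Omega)\subseteq\Omega$, and on $\Omega$
\begin{equation}\label{eq:descent}
W(\Phi(x))\le W(x)-(1-\sigma)\big(e+\eta p^2/\rho\big).
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:step}, $\|d\|^2\le\eta^2p^2+e^2$ and $\|F(\Phi(x))\|\le\gamma\|d\|^2/2$. Hence
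\begin{equation}\label{eq:feas}
2e(\Phi(x))\le K(\eta^2p^2+e^2).
\end{equation}
As $K\eta p\le\sigma$ and $Ke\le\sigma$, this gives $Ke(\Phi(x))\le\sigma^2$.

The decomposition $\Phi(x)=\alpha Zx+(Nx-TF)$ is orthogonal, so $\|\Phi(x)\|^2\le(\|x\|+e)^2-(1-\alpha^2)p^2$. Since $\|x\|+e\le\rho$,
\begin{equation}\label{eq:norm}
\|\Phi(x)\|\le\|x\|+e-\eta(1-\eta/2)p^2/\rho .
\end{equation}
Adding~\eqref{eq:feas} and~\eqref{eq:norm}, and using $Ke\le\sigma$ and $\eta/2+K\eta\rho\le\sigma$, yields~\eqref{eq:descent}.
\end{proof}

The next lemma replaces invertibility of $D\Phi$. It shows that $D\Phi$ is injective on an invariant family of cones around $\ker J$. Invariant cones are a classical tool of hyperbolic dynamics~\cite{HPS}. Let
\[
\cK(x)=\{h:\ \|N(x)h\|\le\tfrac35\|h\|\}.
\]

\begin{lemma}\label{lem:cone}
Let $F$ be $C^2$, and let Assumption~\ref{ass} hold with $\sigma\le1/10$. If $x\in\Omega$ and $h\in\cK(x)$, then $w=D\Phi(x)h$ lies in $\cK(\Phi(x))$ and $\|w\|\ge\|h\|/2$.
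\end{lemma}

\begin{proof}
Write $\Phi(x)=\alpha x+J^T\lambda$ with $\lambda=T^T(\eta Nx-TF)$. Let $J'$ be the derivative of $J$ in the direction $h$, so $\|J'\|\le\gamma\|h\|$. Differentiating this expression and the identity $Jd+F=0$ gives
\begin{equation}\label{eq:deriv}
Zw=\alpha Zh+ZJ'^T\lambda,\qquad Jw=-J'd .
\end{equation}
Both $\gamma\|\lambda\|$ and $K\|d\|$ are at most $K(\eta\rho+e)\le1/5$. Also $\alpha\ge9/10$ and $\|Zh\|\ge\frac45\|h\|$. Hence $\|w\|\ge(0.72-0.2)\|h\|\ge\|h\|/2$. Finally,
\begin{align*}
\|N(\Phi(x))w\|&\le\tau\big(\|Jw\|+\gamma\|d\|\|w\|\big)\\
&\le\tfrac15(\|h\|+\|w\|)\le\tfrac35\|w\| .
\end{align*}
\end{proof}

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass} hold and let $x_0\in\Omega$.
\begin{enumerate}[(a)]
\item The iterates stay in $\Omega$, all their accumulation points are KKT points, and
$\sum_k(e_k+\eta p_k^2/\rho)\le\rho/(1-\sigma)$.
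\item If $n-m=1$, or if $F$ is real analytic, the iterates converge.
\item If $F$ is $C^2$ and $\sigma\le1/10$, the points $x_0\in\Omega$ whose iterates converge to a strict saddle form a Lebesgue null set. The feasible ones form a null set of the feasible manifold.
\end{enumerate}
In particular, if $F$ is analytic and $\sigma\le1/10$, the iterates converge to a second-order point for almost every $x_0\in\Omega$.
\end{theorem}

\begin{proof}
(a) Sum~\eqref{eq:descent} over $k$.

(b) Let $W_k\downarrow W_\infty$. Since $d_k\to0$, the accumulation points form a connected set, and each has norm $W_\infty$. We may assume that there is more than one, so that $W_\infty>0$. We claim that for some accumulation point $\bar x$, some $\vartheta\in[1/2,1)$ and some $c>0$,
\begin{equation}\label{eq:loj}
\big|\|y\|-W_\infty\big|^\vartheta\le c\,p(y)\quad\text{for feasible $y$ near $\bar x$}.
\end{equation}
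If $n-m=1$, the accumulation set is a connected subset of a one-dimensional manifold, so it has a relative interior point $\bar x$. Near that point the left side of~\eqref{eq:loj} vanishes. If $F$ is analytic, we use the {\L}ojasiewicz inequality (see~\cite{AMA}): an analytic function $f$ satisfies $|f-f(\bar x)|^\vartheta\le c\|\nabla f\|$ near $\bar x$ for some such $\vartheta$ and $c$. Apply it in a chart of the feasible manifold to $f(y)=\|y\|$, whose gradient along the manifold has norm $p(y)/\|y\|$.

The rest follows the finite-length argument of~\cite{AMA}. By the implicit function theorem, each $x$ near $\bar x$ is within $O(e(x))$ of a feasible point, and $p$ is Lipschitz near $\bar x$. Put $\Delta_k=W_k-W_\infty$ and $R_k=p_k+\sqrt{e_k}$. Then~\eqref{eq:loj} gives $\Delta_k^\vartheta=O(R_k)$ whenever $x_k$ lies in a small ball around $\bar x$. Also $\|d_k\|=O(R_k)$, and $R_k^2=O(\Delta_k-\Delta_{k+1})$ by~\eqref{eq:descent}. By concavity of $t^{1-\vartheta}$, there is a constant $c'$ such that in this ball
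\[
\|d_k\|\le c'\big(\Delta_k^{1-\vartheta}-\Delta_{k+1}^{1-\vartheta}\big).
\]
Choose $k$ with $\|x_k-\bar x\|+c'\Delta_k^{1-\vartheta}$ smaller than the radius of the ball. Summation shows that the later iterates stay in the ball and that their path has finite length. Hence they converge.

(c) Let $\bar x\in\Omega$ be a strict saddle and let $A=D\Phi(\bar x)$. At $\bar x$ we have $d=0$ and $\lambda=\eta\mu$, so~\eqref{eq:deriv} gives $A=Z(\alpha I+\eta H)$. Thus $A$ maps into $\ker J(\bar x)$ and is symmetric on that subspace. Its eigenvalues there are positive, because $\|H\|\le K\rho$. One of them exceeds $1$, because $\bar x$ is a strict saddle. It follows that $\Rset^n=\ker J(\bar x)\oplus\ker A$, and $A$ is diagonalizable with nonnegative eigenvalues.

Let $|\cdot|$ be a Euclidean norm in which an eigenbasis is orthonormal. Write $h=h^u+h^s$, where $h^u$ collects the eigenvalues greater than $1$, and let $\nu$ be the least of these. Fix an eigenvector $\zeta$ for $\nu$ with $\|A\zeta\|=1$. Choose $L\ge1$ such that $|h^s|<L|\zeta|$ whenever $\|h\|\le4$, and set
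\[
\cQ=\{h:\ |h^s|\le L|h^u|\}.
\]
Choose $\varepsilon>0$ with $\nu-2L\varepsilon\ge1+2\varepsilon$. Let $U$ be a closed ball around $\bar x$ on which $|D\Phi-A|\le\varepsilon$ and $\|D\Phi-A\|\le1/4$.

Suppose that $x,x'\in U$ and $h=x'-x\in\cQ$. Then $|h|\le2L|h^u|$, so $h_+=\Phi(x')-\Phi(x)$ satisfies
\[
|h_+^u|\ge(1+2\varepsilon)|h^u|,\qquad |h_+^s|\le L(1+2\varepsilon)|h^u| .
\]
The difference therefore stays in $\cQ$ and grows geometrically. Consequently, two distinct points whose orbits remain in $U$ cannot differ by a vector of $\cQ$.

Fix $k$, and consider a point $x$ of the closed set
\[
E_k=\{x\in\Omega:\ \Phi^j(x)\in U\text{ for all }j\ge k\}.
\]
By Lemma~\ref{lem:cone}, the space $Y=D\Phi^k(x)\ker J(x)$ has dimension $n-m$ and lies in $\cK(\Phi^k(x))$. The same lemma and the choice of $U$ give $\|Ah\|\ge\|h\|/4$ on $Y$. So $A$ maps $Y$ onto $\ker J(\bar x)$. Hence there is $v\in\ker J(x)$ for which $h=D\Phi^k(x)v$ satisfies $Ah=A\zeta$. Then $\|h\|\le4$ and $h^u=\zeta$, so $h$ is an interior point of $\cQ$.

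If $x'\ne x$ is close to $x$ and the direction of $x'-x$ is close to that of $v$, then $\Phi^k(x')-\Phi^k(x)$ is a nonzero vector of $\cQ$. Thus $x'\notin E_k$. So $E_k$ contains no point of density, and it is null by the Lebesgue density theorem. If $x$ is feasible, then $v$ is tangent to the feasible manifold, and the same argument applies in a chart.

The interiors of countably many balls $U$ cover all strict saddles in $\Omega$. An orbit that converges to a strict saddle starts in one of the corresponding sets $E_k$, which proves (c).
\end{proof}

\begin{remark}
Theorems~\ref{thm:counter} and~\ref{thm:general}(b) show that $n-m=1$ is the only case in which the statement of~\cite{NLB} needs no further hypothesis. Theorem~\ref{thm:general} also gives global minimizers whenever all second-order points are optimal. This happens for any number of constraints $x^TC_ix=r_i$ with commuting symmetric $C_i$, by the usual squared-variable argument (cf.~\cite{DingWright}). In a common eigenbasis, $I-H$ is diagonal and $(I-H)x=0$. A negative $j$th diagonal entry forces $x_{[j]}=0$, so the $j$th basis vector lies in $\ker J(x)$ and $x$ is a strict saddle. Otherwise the Lagrangian is convex and $x$ is optimal.
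\end{remark}

\subsection{One quadratic constraint}
We now remove the requirement that $x_0$ be nearly feasible. Let $C$ be symmetric, with extreme eigenvalues $\cmin$ and $\cmax$, and let
\begin{equation}\label{eq:quadric}
F(x)=x^TCx+2b^Tx-r,\qquad r>0 .
\end{equation}
Assume that $F$ is positive somewhere. These conventions exclude only degenerate cases: $F$ may be replaced by $-F$, the origin is optimal if $r=0$, and $J$ vanishes on the feasible set if $F\le0$ everywhere. Let $\Pi$ be the orthogonal projector onto the eigenspace of $\cmax$.

With $g(x)=Cx+b$, iteration~\eqref{eq:iter} reads
\begin{equation}\label{eq:beta}
x_{k+1}=\alpha x_k+\beta_kg_k,\qquad
\beta_k=\frac{2\eta g_k^Tx_k-F_k}{2\|g_k\|^2}.
\end{equation}
The \emph{clipped iteration} sets $\beta_k=0$ whenever the numerator is not positive. It is the SQP step for the inequality $F\ge0$. For both iterations, define
\[
v_k=\beta_k-\eta,\qquad \ell_k=F_k+2g_k^T(x_{k+1}-x_k).
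\]
An unclipped step has $\ell_k=0$. A clipped step has $\ell_k\ge0$ and $v_k<0$. In either case
\begin{equation}\label{eq:sign}
v_k\ell_k\le0 .
\end{equation}

Let $x^*$ be a global minimizer. Since $F(0)<0$, it also minimizes the norm on $\{F\ge0\}$. The S-lemma~\cite{PolikTerlaky} states that if a quadratic function $q$ is nonnegative on $\{F\ge0\}$, and $F$ is positive somewhere, then $q-tF\ge0$ on $\Rset^n$ for some $t\ge0$. For $q=\|x\|^2-\|x^*\|^2$, the function $q-tF$ attains its minimum at $x^*$. Hence
\begin{equation}\label{eq:mult}
x^*=t\,g(x^*),\qquad tC\preceq I,
\end{equation}
and $t>0$ because $x^*\ne0$. Multiplying $F$ by a positive constant does not change the iterates, so we may normalize $t=1$.

\begin{lemma}\label{lem:fejer}
Let $t=1$, $B=I-C$, $M=I-\eta B$ and $y_k=x_k-x^*$. Then
\begin{multline*}
\|y_{k+1}\|^2\le y_k^T(\alpha I+\beta_kC)y_k\\
-\eta\,y_k^TMBy_k-v_k^2\|g_k\|^2 .
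\end{multline*}
\end{lemma}

\begin{proof}
Since $g_k=x^*+Cy_k$, we have
\begin{equation}\label{eq:err}
y_{k+1}=My_k+v_kg_k .
\end{equation}
Expanding $F(x^*)=0$ around $x_k$ gives $F_k=2g_k^Ty_k-y_k^TCy_k$. Thus $2g_k^Ty_{k+1}=\ell_k+y_k^TCy_k$. Taking squared norms in $My_k=y_{k+1}-v_kg_k$ yields
\[
\|y_{k+1}\|^2=y_k^T(M^2+v_kC)y_k+v_k\ell_k-v_k^2\|g_k\|^2 .
\]
Now use~\eqref{eq:sign} and $M^2+v_kC=\alpha I+\beta_kC-\eta MB$.
\end{proof}

The distance to $x^*$ can therefore grow when $\beta_k$ is large. The idea of the next proof is that one component of $g_k$ grows at least as fast as the squared distance, so that their ratio is a Lyapunov function. A sign condition on such a component also appears in~\cite{BeckVaisbourd,CarmonDuchi}.

\begin{theorem}\label{thm:quadric}
Let $F$ be given by~\eqref{eq:quadric}, let $t$ satisfy~\eqref{eq:mult}, and suppose that
\begin{equation}\label{eq:range2}
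(1-\alpha)(1-t\cmin)<1 .
\end{equation}
If $\cmax\le0$, let $x_0$ be arbitrary. If $\cmax>0$, assume that some eigenvector $w$ for $\cmax$ satisfies
\begin{equation}\label{eq:half}
w^Tb\ge0,\qquad w^T(Cx_0+b)>0 .
\end{equation}
Then the clipped iteration is well defined and converges to a global minimizer of Problem~\ref{prb:main}. Only finitely many steps are clipped. If $t\cmax<1$, the convergence is linear.
\end{theorem}

\begin{proof}
Normalize $t=1$. Then $B\succeq0$, and $M\succ0$ by~\eqref{eq:range2}. The two matrices commute, so
\[
S_k:=\eta\,y_k^TMBy_k+v_k^2\|g_k\|^2\ge0 .
\]
Put $u_k=\alpha+\beta_k\cmax$. Since $\beta_k\ge0$, Lemma~\ref{lem:fejer} gives
\begin{equation}\label{eq:growth}
\|y_{k+1}\|^2\le u_k\|y_k\|^2-S_k .
\end{equation}

Suppose first that $\cmax\le0$. If $g_k=0$, then $x_k$ maximizes $F$, so $F_k>0$ and the step is clipped. Hence the iteration is well defined. By~\eqref{eq:growth}, $\|y_k\|^2\le\alpha^k\|y_0\|^2$, and then $\beta_k\to\eta>0$.

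Now let $\cmax>0$ and put $z_k=w^Tg_k$. From $g_{k+1}=(\alpha I+\beta_kC)g_k+\eta b$ we obtain $z_{k+1}\ge u_kz_k>0$ by induction. In particular $g_k\ne0$. By~\eqref{eq:growth}, the ratio $V_k=\|y_k\|^2/z_k$ satisfies
\[
V_{k+1}\le V_k-S_k/z_{k+1}.
\]
Thus $\|y_k\|^2\le V_0z_k$. As $z_k$ is affine in $y_k$, both sequences are bounded. Consequently $\sum_kS_k<\infty$.

If $g_k\to0$ along a subsequence, then $z_k\to0$ along it. This forces $y_k\to0$ and $g_k\to x^*\ne0$, a contradiction. So $\|g_k\|$ is bounded away from zero, and $S_k\to0$ implies $v_k\to0$ and $By_k\to0$. Hence $\beta_k\to\eta$, and eventually no step is clipped. By~\eqref{eq:err}, $x_{k+1}-x_k\to0$, and then $\ell_k=0$ gives $F_k\to0$. The identity
\[
\|x\|^2-\|x^*\|^2=F(x)+(x-x^*)^TB(x-x^*)
\]
shows that every accumulation point $\bar x$ is a global minimizer, with $B(\bar x-x^*)=0$.

If $\cmax<1$, then $\bar x=x^*$. The convergence is linear by~\eqref{eq:growth}, because $u_k\to\alpha+\eta\cmax<1$.

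If $\cmax=1$, then $\Pi b=\Pi Bx^*=0$. Hence $\Pi x_{k+1}=u_k\Pi x_k$, and $\Pi x_0=\Pi g_0\ne0$. So $\Pi\bar x$ is a nonnegative multiple of $\Pi x_0$. Together with $(I-\Pi)(\bar x-x^*)=0$ and $\|\bar x\|=\|x^*\|$, this determines $\bar x$ uniquely.
\end{proof}

For $\cmax>0$, define
\[
\Lambda=1-\cmin/\cmax .
\]

\begin{remark}
Since $t\le1/\cmax$, condition~\eqref{eq:range2} holds for all $b$ and $r$ if $(1-\alpha)\Lambda<1$. For $C\succeq0$ it holds for every $\alpha$. Condition~\eqref{eq:half} holds for almost every $x_0$ if $\Pi b=0$ or $\cmax$ is a multiple eigenvalue. Otherwise it describes an open half-space that contains the origin. This half-space cannot be enlarged in general. For $F=(x_{[1]}+1)^2-4$, the inequality $\ell_k\ge0$ keeps the iterates in $\{x_{[1]}<-1\}$ if they start there, while the minimizer has $x_{[1]}=1$.
\end{remark}

When $b=0$, the bound on $(1-\alpha)\Lambda$ can be doubled, and the result is then exact. The proof uses a weighted distance, with weights given by the next lemma.

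\begin{lemma}\label{lem:weights}
Let $\alpha\ge1/2$, $c\le1$ and $u=\alpha+\eta c>-1$. Define
\[
\psi(c)=\begin{cases}c,&c\ge0,\\[1mm] \dfrac{a(2-u)}{2a+u},&c=-a<0,\end{cases}
\]
\[
\Theta(c,v)=vc\big(2(u+cv)-1\big)+\psi(c)\big(1+v-(u+cv)^2\big).
\]
Then $\psi\ge0$, $\Theta(0,v)=0$ and $\Theta(1,v)=v^2$. Moreover, $\Theta(c,\cdot)$ has a positive lower bound on $[-\eta,\infty)$ if $0<c<1$, and on $[-1/2,\infty)$ if $c<0$.
\end{lemma}

\begin{proof}
For $c\ge0$, expansion gives
\[
\Theta=c\big(1-u^2+2u(1-c)v+c(2-c)v^2\big).
\]
This settles $c=0$ and $c=1$. Since $\eta(1-c)=1-u$, it also gives $\Theta\ge c(1-u)^2$ for $v\ge-\eta$.

For $c=-a<0$, we have $|u|<1$ and $2a+u=\alpha+(2-\eta)a>0$, so $\psi>0$. Put $\kappa=a(2a+2u+au)$. Expansion gives
\begin{equation}\label{eq:theta}
\frac{2a+u}{a}\,\Theta=\kappa v^2+(1-u^2)\big(2(1+a)v+2-u\big),
\end{equation}
and also
\[
\kappa(2-u)-(1-u^2)(1+a)^2=(2a+u)^2-(1+a)^2 .
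\]
If $a+u>1$, the last expression is positive. Then $\kappa>0$ and the quadratic~\eqref{eq:theta} has negative discriminant, so its minimum is positive.

If $a+u=\alpha(1+a)\le1$, then $a\le1$ and $u\ge\alpha-\eta\ge0$, so again $\kappa>0$. For $v\ge-1/2$ the last bracket in~\eqref{eq:theta} is at least $1-a-u\ge0$, and it is positive at $v=0$. Hence~\eqref{eq:theta} is positive on $[-1/2,\infty)$, where it attains its minimum.
\end{proof}

\begin{theorem}\label{thm:central}
Let $F(x)=x^TCx-r$ with $r>0$ and $\cmax>0$, and let $\alpha\in[1/2,1)$. Consider the clipped iteration or, if $C$ has no positive eigenvalue other than $\cmax$, the unmodified iteration~\eqref{eq:iter}.
\begin{enumerate}[(a)]
\item If $(1-\alpha)\Lambda<2$, then for every $x_0$ with $\Pi x_0\ne0$ the iterates are well defined and converge to the global minimizer
\[
x^*=\sqrt{r/\cmax}\;\Pi x_0/\|\Pi x_0\| .
\]
Moreover, $\limsup_k\|x_k-x^*\|^{1/k}\le\max|\alpha+\eta c/\cmax|$, where $c$ ranges over the eigenvalues other than $\cmax$ (an empty maximum is zero).
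\item If $(1-\alpha)\Lambda=2$, there are orbits of period two arbitrarily close to each global minimizer.
\item If $(1-\alpha)\Lambda>2$, the iterates converge to a global minimizer only for $x_0$ in a null set.
\end{enumerate}
\end{theorem}

\begin{proof}
By scaling $x$ and $F$ and rotating the coordinates, assume that $r=\cmax=1$ and $C=\operatorname{diag}(c_i)$. The global minimizers are then the unit vectors in the range of $\Pi$. Step $k$ multiplies $x_{[i]}$ by $\alpha+\beta_kc_i$. In particular, it multiplies $\Pi x_k$ by $1+v_k$. Put $z_k=\|\Pi x_k\|$. The definition of $\ell_k$ becomes
\begin{equation}\label{eq:ell}
1+\ell_k=\sum_ic_i\big(2(\alpha+\beta_kc_i)-1\big)x_{k[i]}^2 .
\end{equation}

(a) Suppose that $z_k>0$, so that $g_k\ne0$. For the clipped iteration, $v_k\ge-\eta\ge-1/2$. For the unmodified iteration, the hypothesis on $C$ gives $x_k^TCx_k\le z_k^2\le\|g_k\|^2$, and so
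\[
\beta_k=\frac{1-(2\alpha-1)x_k^TCx_k}{2\|g_k\|^2}>\frac12-\alpha .
\]
Again $v_k\ge-1/2$. By induction, $z_{k+1}=(1+v_k)z_k>0$ and the direction of $\Pi x_k$ never changes. Since $\eta\Lambda<2$, Lemma~\ref{lem:weights} applies to every pair $(c_i,v_k)$.

Let $G_k=1+\sum_i\psi(c_i)x_{k[i]}^2$. Multiplying~\eqref{eq:ell} by $v_k$, we obtain
\[
(1+v_k)G_k-G_{k+1}=\sum_i\Theta(c_i,v_k)x_{k[i]}^2-v_k\ell_k .
\]
By~\eqref{eq:sign} and Lemma~\ref{lem:weights}, there is an $\varepsilon>0$ such that
\begin{equation}\label{eq:lyap}
\frac{G_k}{z_k}-\frac{G_{k+1}}{z_{k+1}}\ge\frac1{z_{k+1}}\Big(v_k^2z_k^2+\varepsilon\!\!\sum_{c_i\notin\{0,1\}}\!\!x_{k[i]}^2\Big).
\end{equation}
Hence $z_k+1/z_k\le G_k/z_k\le G_0/z_0$, so $z_k$ is bounded and bounded away from zero. Summing~\eqref{eq:lyap} shows that $v_k\to0$ and that $x_{k[i]}\to0$ for $c_i\notin\{0,1\}$. The components with $c_i=0$ decay as $\alpha^k$. Thus $x_k^\perp:=(I-\Pi)x_k\to0$, and it does so at the stated rate because $\beta_k\to\eta$.

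For large $k$ we have $\ell_k=0$, so~\eqref{eq:ell} reads $(1+2v_k)z_k^2=1+O(\|x_k^\perp\|^2)$. Therefore $z_k\to1$ and
\[
z_{k+1}-1=\frac{(z_k-1)^2}{2z_k}+O(\|x_k^\perp\|^2),
\]
which gives the stated rate for $z_k$ as well.

(b) Let $x^*$ be a global minimizer, and let $w$ be a unit eigenvector for $\cmin=-a$, where $a=(1+\alpha)/\eta$. At $x=zx^*+yw$ we compute
\[
2\eta\|Cx\|^2+(2\alpha-1)x^TCx=z^2+3ay^2 .
\]
On the ellipse $z^2+3ay^2=1$ this gives $\beta=\eta$, and the step maps $(z,y)$ to $(z,-y)$.

(c) Let $w$ be an eigenvector for $\cmin<0$. If the iterates converge to a global minimizer, then $\alpha+\beta_k\cmin\to1-\eta\Lambda<-1$. So $w^Tx_k$ must vanish at some finite $k$. Thus either $w^Tx_0=0$, or $\beta_k=\alpha/|\cmin|$ for some $k$.

A nonzero $\beta_k$ is one of finitely many rational functions of $x_0$, depending on which earlier steps were clipped. Along the ray $x_0=sx^*$, each of these functions tends to $1/2-\alpha\le0$ as $s\to\infty$. None of them is therefore identically equal to $\alpha/|\cmin|$. Hence $x_0$ lies in a countable union of proper algebraic sets.
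\end{proof}

\begin{remark}
For the unmodified iteration, part (a) fails if either the bound $\alpha\ge1/2$ or the hypothesis on $C$ is dropped. Let $\alpha\ne1/2$ and $C=\operatorname{diag}(1,c)$, where $c$ is small and has the sign of $2\alpha-1$. Let $r=1$. On the hyperbola $1+x_{[1]}^2=c(2\alpha-1-2\alpha c)x_{[2]}^2$ we have $\alpha+\beta=0$, so $\Pi x_k=0$ from the first step on.
\end{remark}

\section{EXAMPLES}\label{sec:examples}
Both applications in~\cite{NLB} have a constraint $x^TCx=r$ in which $C$ is singular, indefinite and has exactly one positive eigenvalue. Theorem~\ref{thm:central} therefore applies to the unmodified algorithm.

\subsection{Least squares fitting of ellipses}
The method of~\cite{Fitzgibbon} minimizes $\theta^TR\theta$, with $R\succ0$, over conic coefficients $\theta\in\Rset^6$ subject to $4\theta_{[1]}\theta_{[3]}-\theta_{[2]}^2=1$. This form has one positive and two negative eigenvalues. By Sylvester's law of inertia, so does its matrix $C$ in the variable $x=R^{1/2}\theta$.

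Let $E_+$ be the optimal residual. Let $E_-$ be the optimal residual among hyperbolas, normalized by $4\theta_{[1]}\theta_{[3]}-\theta_{[2]}^2=-1$. Then $\cmax=1/E_+$ and $\cmin=-1/E_-$. For $\alpha\in[1/2,1)$, the algorithm thus finds the best ellipse from every initial point outside one hyperplane if and only if
\[
(1-\alpha)(1+E_+/E_-)<2 .
\]

\subsection{State reference generation for synchronous machines}
Here $r>0$ is the reference torque and $C\in\Rset^{3\times3}$. The only nonzero entries of $C$ are $C_{12}=C_{21}$ and $C_{23}=C_{32}$. Its eigenvalues are $0$ and $\pm c$, where $c=(C_{12}^2+C_{23}^2)^{1/2}$. So $\Lambda=2$, whatever the machine parameters.

For every $\alpha\in[1/2,1)$, the algorithm therefore converges to a state of minimum copper losses from every $x_0$ that is not orthogonal to $w=(C_{12},c,C_{23})^T$. The asymptotic factor is at most $\alpha$. The data in~\cite{NLB} give $C_{12}\approx-0.04005$, $C_{23}\approx0.18552$ and $r=10$. The limit is then
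\[
\pm\sqrt{r/c}\;w/\|w\|\approx\pm(-1.083,\ 5.133,\ 5.017)^T ,
\]
which agrees with the point computed there.

\section{CONCLUSIONS}\label{sec:conclusions}
The local convergence theorem of~\cite{NLB} was shown to hold for feasible curves and for analytic constraints, and to fail in general. For analytic constraints it was strengthened to convergence to second-order points from almost all of an explicit region. For one quadratic constraint, the question of convergence to a global minimum was answered for the clipped iteration, and for the unmodified iteration on a class that contains both original applications.

Two questions remain open. The first is whether the bound in~\eqref{eq:range2} can be raised from $1$ to $2$ when $b\ne0$. The second is whether, for almost every initial point, clipping can be omitted in Theorem~\ref{thm:central} for all $C$.

\end{document}
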